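# Blind Data Detection in Correlated Massive MIMO Channels via $\ell_3$-norm Maximization: Error Rates and Antenna Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind detection spares a massive MIMO receiver the pilots needed to learn a large channel matrix. Xue, Shen, Lau, Zhang and Letaief recover the data by maximizing an $\ell_3$-norm over the Stiefel manifold. Their guarantee assumes i.i.d. Bernoulli–Gaussian channel entries, and asks for order $\delta^{-2}K^{5/2}\log^4K$ antennas for $K$ users and error $\delta$. We analyze the same detector with arbitrary spatial covariances, noise variance $\sigma^2$, frame length $T$ and approximately orthogonal data. For bounded noise variance and all bounded, well-separated covariances, order $(K+\sigma^2T)^{3/2}$ antennas are necessary and sufficient, and the cost of accuracy drops from $\delta^{-2}$ to nearly $\delta^{-1}$. For the clustered channel with $L$ off-grid paths per user, the threshold is $KL^{1/3}$ up to logarithmic factors.

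## I. Introduction

The gains of massive multiple-input multiple-output (MIMO) systems depend on channel knowledge, and pilots can consume much of a short coherence interval. Blind detectors avoid this cost by factorizing the received signal, typically with the help of angular sparsity [2].

Xue et al. [1] proposed a simple detector of this kind, based on $\ell_3$-norm maximization. Their main results [1, Theorems 5 and 6] state that its normalized squared error is of order $\delta$ when the number of antennas satisfies
$$M\ge c\,\delta^{-2}K\log K\,(\theta K\log^2K)^{3/2}.\tag{1}$$
The channel is assumed to be i.i.d. Bernoulli–Gaussian with density $\theta$. The proof rests on [3], which extends the $\ell_4$ analysis of [4].

More is now known for independent, identically distributed samples. A second stage gives exact recovery of a single dictionary atom [5]. In independent component analysis, Auddy and Yuan [6] showed that the minimax squared error is of order $K/M$, while the sample kurtosis needs order $K^2$ samples. Sharp bounds on empirical moments [7], [8] give the corresponding scale $K^{3/2}$ for third moments. That exponent is therefore expected for a noiseless i.i.d. channel, and we do not claim it as new in that case.

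In a MIMO system, however, the samples are the angular beams, and these are dependent. A single off-grid path leaks into every beam with one common fading coefficient. Gaussian sources can be separated through their variance profiles [9], and large-sample theory exists for a fixed number of sources [10]. Multipath channels are treated in [11], for the different task of learning a beamspace transform. To our knowledge, the $\ell_3$ detector has no finite-sample guarantee under spatial correlation. Our contributions are the following.

- **Arbitrary Spatial Correlation:** We bound the detection error under one deterministic condition on the covariance matrices. Neither sparsity nor independence across beams is required. The bound covers noise, every $T\ge K$, and data that lie off the Stiefel manifold.
- **Matching Converses:** For bounded, well-separated covariances we determine the antenna threshold of the detector up to constants. It grows with $\sigma^2T$, so (1) cannot hold uniformly in $T$ at a fixed noise variance.
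- **Off-grid Multipath Channels:** For the clustered channel that motivates [1], we locate the threshold at $KL^{1/3}$ up to logarithms. With a fixed number of paths, order $K$ antennas suffice.

Section II sets up the model. Sections III and IV treat correlated and clustered channels, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$ are the spectral, Frobenius, nuclear and entrywise $\ell_p$ norms. We put $\|B\|_{2\to3}=\max_{\|a\|_2\le1}\|Ba\|_3$. Gradients refer to the real inner product $\langle x,y\rangle=\operatorname{Re}x^Hy$. The positive constants $c,C$, and those in $\lesssim$ and $\asymp$, may change between occurrences and are absolute unless stated otherwise.

## II. System Model

### A. Received Signal

Let $2\le K\le\min(M,T)$. In the angular domain, the base station observes
$$Y=HX+Z\in\mathbb C^{M\times T}.$$
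The channel $H=[h_1,\dots,h_K]$ includes transmit powers and path losses. The noise is independent of $H$ and has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, with $\sigma\ge0$.

### B. Spatially Correlated Channels

We adopt correlated Rayleigh fading [12]. The vectors $h_k\sim\mathcal{CN}(0,R_k)$ are independent, and the nonzero covariances $R_k$ are otherwise arbitrary and unknown to the receiver. A Bernoulli–Gaussian channel has this form given its support. So does a clustered channel given its angles.

Let $p_k\in\mathbb R^M$ be the diagonal of $R_k$, the *power profile* of user $k$. Put $p_0=0$, $v_k=p_k+\sigma^2\mathbf 1$ and $\Phi(v)=\sum_mv_m^{3/2}$.

**Definition 1.** (Profile separation)
$$\Delta=\min_{0\le j<k\le K}\Big\{\frac{\Phi(v_j)+\Phi(v_k)}2-\Phi\Big(\frac{v_j+v_k}2\Big)\Big\}.$$

We also use
$$\begin{aligned}
&\kappa=\max_k\|R_k\|,&&\Lambda=\Big\|\sum_kR_k\Big\|,&&\nu=(\kappa+\sigma^2)\log M,\\
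&\rho^2=\Lambda+\sigma^2T+\nu,&&S=\max_k\Phi(v_k),&&V=\max_k\|v_k\|_2^2+\nu^2,
\end{aligned}$$
and $\ell_0=\log(eK\kappa/\Lambda)\in[1,\log(eK)]$. Apart from the term $\nu$, the quantity $\rho^2$ is the largest mean energy that orthonormal data and noise deliver in one spatial direction during a frame.

The function $t^{3/2}$ is increasing, with second derivative $\frac34t^{-1/2}$. Hence
$$\frac{3\min_{j<k}\|p_j-p_k\|_2^2}{32\sqrt{\kappa+\sigma^2}}\le\Delta\le\min_{k\ge1}\frac{\Phi(v_k)-\Phi(v_0)}2\le\frac S2.\tag{2}$$

### C. Data near the Stiefel Manifold

The data matrix $X\in\mathbb C^{K\times T}$ is fixed and satisfies
$$\varepsilon:=\|XX^H-I_K\|\le1.$$
Theorems 5 and 6 of [1] assume $\varepsilon=0$. For independent, centered, bounded symbols of unit variance, scaled by $T^{-1/2}$, one has $\varepsilon^2\lesssim K/T$ with probability $1-2e^{-K}$ [13, Theorem 4.6.1]. The constant depends on the constellation.

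We write $X=(XX^H)^{1/2}Q$ with $QQ^H=I_K$, so that $\|X-Q\|\le\varepsilon$.

## III. $\ell_3$-norm Maximization under Correlated Fading

### A. Problem Formulation

Given a positive diagonal matrix $G$ of large-scale gains, the detector of [1] solves
$$\max_{A\in\mathbb C^{T\times K},\ A^HA=I_K}\ \|YAG^{-1/2}\|_3^3.\tag{3}$$
Throughout, $\hat A$ is any global maximizer, and $\chi=(\max_kG_{kk}/\min_kG_{kk})^{3/2}$. The error is
$$\operatorname{err}(A)=\min_\Xi\frac1K\|A\Xi-X^H\|_F^2,$$
where $\Xi$ ranges over products of a diagonal unitary matrix and a permutation matrix.

### B. Theoretical Analysis for General Covariances

**Theorem 2.** (Blind data detection in correlated channels) Suppose $\Delta>0$ and put $\ell=\ell_0+\log(S/\Delta)$. If
$$\ell^3\big(\rho\sqrt V+\rho^3\big)\le c\Delta,\tag{4}$$
then, with probability at least $1-M^{-2}$, every maximizer satisfies
$$\operatorname{err}(\hat A)\le C\chi\,\frac{\rho^2V+\varepsilon^2S^2}{\Delta^2}.$$

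*Proof:* See Appendix B.

*Remark 3.* We have $\Delta>0$ exactly when the power profiles are distinct. If two users share a profile and $\varepsilon=0$, the expected objective is invariant under unitary mixing of those users. Thus the detector relies on distinct profiles, and sparsity is one way to obtain them.

### C. Converse Results

The cubic term in (4) reflects a real obstruction: the columns of $A$ can align with $K$ individual beams. The same mechanism defeats the sample kurtosis in [6].

**Theorem 4.** (Failure with too few antennas) Let $G=I$ and $\varepsilon=0$, and put
$$\bar\rho^2=\frac1M\sum_k\operatorname{tr}R_k+\sigma^2T,\qquad r=\bar\rho^2\Big(\rho^2+\frac KM\max_k\operatorname{tr}R_k\Big)^{-1/2}.$$
If $r\ge C\ell_0^3(S^{1/3}+\sqrt\nu)$, then, with probability at least $1-M^{-2}$, every maximizer satisfies $\operatorname{err}(\hat A)\ge c(r/\rho)^3$.

*Proof:* See Appendix C.

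A standard Fano argument gives a benchmark for the error.

**Proposition 5.** (Lower bound with a known channel) Let $T\ge2K$. Let the columns of $H$ be independent and centered, not necessarily Gaussian, with $\mathbb E\|h_k\|_2^2\le P$. Every estimator $\tilde A(Y,H)$ satisfies
$$\sup_{XX^H=I}\mathbb E\operatorname{err}(\tilde A)\ge c\min(1,\sigma^2T/P).$$

*Proof:* See Appendix D.

### D. The Antenna Threshold

**Corollary 6.** (Threshold up to constants) Suppose that $\kappa,\sigma^2,\chi\le b$ and that $\|p_j-p_k\|_2^2\ge M/b$ for $0\le j<k\le K$. Put $N=K+\sigma^2T$. With constants depending only on $b$, each statement below holds with probability at least $1-M^{-2}$.

1. If $M\ge CN^{3/2}$, then $\operatorname{err}(\hat A)\le C\big((N+\log M)/M+\varepsilon^2\big)$.
2. If $M\le cN^{3/2}$, $G=I$ and $\varepsilon=0$, then $\operatorname{err}(\hat A)\ge c$.

*Proof:* See Appendix E.

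*Remark 7.* Consider the Bernoulli–Gaussian model with fixed $\theta\in(0,1)$, bounded $\sigma$, and gains bounded above and below. Except with probability $K^2e^{-M\theta(1-\theta)/8}$, each ordered pair of users has at least $M\theta(1-\theta)/2$ beams where the first is active and the second is not. Corollary 6 then applies. For $\varepsilon=0$, error $\delta\le1/2$ is reached with
$$M\ge C\Big(N^{3/2}+\frac{N+\log(1/\delta)}\delta\Big).$$
This improves (1) whenever $\sigma^2T\lesssim K$, which includes the noiseless case and the fixed-SNR scaling used in [1].

If instead $\sigma>0$ is fixed and $T$ grows, part 2 shows that [1, Theorem 6] cannot hold with a constant independent of $T$. Finally, when $\varepsilon=0$, $T\ge2K$ and $\sigma^2T\gtrsim K+\log M$, part 1 matches Proposition 5. In that regime, not knowing the channel costs only a constant factor in error.

## IV. Analysis for Clustered mmWave Channels

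### A. A Deterministic Guarantee

Condition (4) requires each user to fade in at least polylogarithmically many dimensions. For users with few paths we need a second bound, which makes no statistical assumption. Let $J_m=\|H_{m,:}\|_2^2-\|H_{m,:}\|_\infty^2$ be the interference seen by the strongest user in beam $m$.

**Theorem 8.** (Interference-plus-noise bound) Let $G=I$, and let $H$ and $Z$ be arbitrary matrices. For some $\Xi$, the estimate $\hat X=(\hat A\Xi)^H$ satisfies
$$\sum_k\|h_k\|_3^3\,\|\hat X_{k,:}-X_{k,:}\|_2^2\le C\Omega,$$
where
$$\Omega=\sum_m\big(\|H_{m,:}\|_2+\|Z_{m,:}\|_2\big)\big(J_m+\varepsilon^2\|H_{m,:}\|_2^2+\|Z_{m,:}\|_2^2\big).$$

*Proof:* See Appendix F.

### B. Theoretical Analysis for Off-grid Paths

Take an $N_v\times N_h$ array, with $M=N_vN_h$. For a spatial frequency $\omega\in[0,1)^2$, let $s(\omega)$ be the unitary two-dimensional DFT of the array response $M^{-1/2}(e^{2\pi i(n_1\omega_1+n_2\omega_2)})_{n_1,n_2}$. Up to a common scale, the clustered channel of [1] is
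$$h_k=\sum_{l=1}^L\alpha_{lk}\,s(\omega_{lk}),\qquad\alpha_{lk}\sim\mathcal{CN}(0,1).$$
We assume that all gains and frequencies are independent, and that each frequency has a density bounded by $b$. The densities may differ between paths and between users. The per-antenna signal-to-noise ratio is $\mathrm{SNR}=KL/(M\sigma^2T)$.

**Theorem 9.** (Blind data detection with energy leakage) Let $G=I$, $\mathrm{SNR}\in[1/b,\infty]$ and $1\le L\le cM$. The following hold with constants depending only on $b$.

1. If $M\ge KL$, then $\mathbb E\operatorname{err}(\hat A)\le C\big(\sqrt{KL/M}+\varepsilon^2\big)^{2/5}$.
2. If $L\ge C\log^{10}M$ and $M\ge CKL^{1/3}\log^5M$, then
$$\mathbb E\operatorname{err}(\hat A)\le C\Big(\frac KM\log M+\varepsilon^2\log^2M\Big).$$
3. If $\varepsilon=0$ and $M\le cKL^{1/3}/\log^8M$, then $\operatorname{err}(\hat A)\ge c$ with probability at least $1-2M^{-2}$.

*Proof:* See Appendix G.

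*Remark 10.* Let $M\to\infty$ with $M\ge KL^{1/3}\log^7M$ and $\varepsilon\log M\to0$. Either part 2 applies, or $KL/M\lesssim\log^{-1/3}M$ and part 1 applies. The expected error therefore vanishes uniformly over $1\le L\le cM$. By part 3, the scale $KL^{1/3}$ is correct up to logarithms. At fixed finite SNR, with $\varepsilon=0$ and $T\ge2K$, part 2 is within a factor $\log M$ of Proposition 5.

The bounded-density assumption excludes angle laws whose spatial frequencies pile up at grazing incidence, including the law simulated in [1]. Theorems 2 and 8 do not use that assumption.

## V. Conclusions

The $\ell_3$ detector does not need i.i.d. channel entries. Its antenna threshold is of order $(K+\sigma^2T)^{3/2}$ for bounded, well-separated covariances, and $KL^{1/3}$ up to logarithms for off-grid multipath channels. These are thresholds for the global maximizer of (3), and other detectors may need fewer antennas. We have not shown that the polar iteration of [1] reaches that maximizer, nor optimized the logarithms in Theorem 9.

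## Appendix

### A. Two Deviation Lemmas

After a unitary change of coordinates in $\mathbb C^T$, we may assume $Q=[I_K,0]$. Then $Y_0=HQ+Z$ has independent columns $y_j\sim\mathcal{CN}(0,\Sigma_j)$, where $\Sigma_j=R_j+\sigma^2I$ and $R_j=0$ for $j>K$. Put
$$f(y)=\|y\|_3^3,\qquad\psi(y)=(|y_m|y_m)_m,\qquad\mathcal T=\operatorname{conv}\{0,v_0,\dots,v_K\}.$$
Thus $\nabla f=3\psi$, and for scalars
$$|\psi(z)-\psi(z')|\le(|z|+|z'|)\,|z-z'|.\tag{5}$$

A circular Gaussian vector $\xi$ with variance vector $t$ has $\mathbb Ef(\xi)=\gamma\Phi(t)$ and $\mathbb E\|\xi\|_4^4=2\|t\|_2^2$, where $\gamma=3\sqrt\pi/4\in(1,2)$. These are at most $\gamma S$ and $2V$ if $t$ is dominated by a point of $\mathcal T$. For $\|a\|_2\le1$, the variance vector of $Y_0a$ lies in $\mathcal T$.

We use Gaussian concentration in the following form [14]. A 1-Lipschitz function of $\xi\sim\mathcal{CN}(0,\Sigma)$ exceeds its mean, or its median, by more than $\sqrt{\|\Sigma\|x}$ with probability at most $e^{-x}$. In particular, for a fixed unit vector $u\in\mathbb C^M$, with probability at least $1-e^{-x}$,
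$$\|Y_0^Hu\|_2\le\rho+\sqrt{(\kappa+\sigma^2)x}.\tag{6}$$

**Lemma 11.** (One Gaussian step) Let $\xi\sim\mathcal{CN}(0,\Sigma)$, with $\|\Sigma\|\le s^2$ and $\|\operatorname{diag}\Sigma\|_2^2\le V$. Let $F_t$, $t\in\mathcal T$, be $C^1$ functions with
$$\|\nabla F_0(y)\|_2\lesssim B+\|y\|_4^2,\qquad\|\nabla F_t(y)-\nabla F_{t'}(y)\|_2\lesssim\|t-t'\|_2.$$
For $x\ge2\log M$, with probability at least $1-e^{-x}$,
$$\sup_t|F_t(\xi)-\mathbb EF_t(\xi)|\lesssim s\sqrt x\,\big(B+\sqrt V+s^2x\big).$$

*Proof:* We use the Maurey–Pisier rotation [15]. Let $\xi'$ be an independent copy of $\xi$. At each $\vartheta$, the path $\xi\sin\vartheta+\xi'\cos\vartheta$ and its derivative have the joint law of $(\xi,\xi')$. Integrate over $[0,\pi/2]$ and apply the Jensen and Minkowski inequalities. The $L^x$ norm of the supremum is then at most
$$\frac\pi2\Big\|\sup_t|\langle\nabla F_t(\xi),\xi'\rangle|\Big\|_{L^x}.$$

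The $L^{2x}$ norm of $\|\xi\|_4$ is $\lesssim V^{1/4}+s\sqrt x$. So $\langle\nabla F_0(\xi),\xi'\rangle$ has $L^x$ norm $\lesssim s\sqrt x(B+\sqrt V+s^2x)$.

Given $\xi$, the process $\langle\nabla F_t(\xi)-\nabla F_0(\xi),\xi'\rangle$ is Gaussian and vanishes at $t=0$. Its increments are dominated in $L^2$ by those of $Cs\,g^\top t$, with $g$ standard normal in $\mathbb R^M$. By the Sudakov–Fernique inequality [13], its expected absolute supremum is
$$\lesssim s\,\mathbb E\max_k|g^\top v_k|\lesssim s\sqrt{V\log M}.$$
Its variances are $\lesssim s^2V$, so by concentration the supremum has $L^x$ norm $\lesssim s\sqrt{Vx}$. Markov's inequality finishes the proof. ∎

Call $\phi(y)=\sum_m\varphi_m(y_m)$ *regular* if each $\varphi_m:\mathbb R^2\to\mathbb R$ has a $C$-Lipschitz Hessian and $\|\nabla\phi(y)\|_2\lesssim\sqrt V+\|y\|_4^2$. The function $f$ is regular, since the Hessian of $|z|^3$ is homogeneous of degree one and smooth away from zero.

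For regular $\phi$ and $t\in\mathbb R_+^M$, put $\phi_t(y)=\sum_m\mathbb E\varphi_m(y_m+\sqrt{t_m}\,g)$, with $g\sim\mathcal{CN}(0,1)$. Then
$$\|\nabla\phi_t(y)-\nabla\phi_{t'}(y)\|_2\lesssim\|t-t'\|_2.\tag{7}$$
To see this, pass in each coordinate from the smaller variance to the larger by adding an independent Gaussian, and expand $\nabla\varphi_m$. The linear term has mean zero, and the remainder has mean modulus $\lesssim|t_m-t'_m|$.

For $\eta\in(0,1/2]$, define a grid in $\mathbb C^T$ as follows. Real and imaginary parts are multiples of $\eta/(2\sqrt K)$ in the first $K$ coordinates, and of $\eta/(2\sqrt T)$ in the others. Let $\mathcal N_\eta$ be its intersection with the unit ball. Rounding toward zero maps the ball into $\mathcal N_\eta$, moves points by at most $\eta$, and preserves zero coordinates. Put $\ell_\eta=\ell_0+\log(1/\eta)$.

**Lemma 12.** (Uniform deviation with dependent rows) Let $\phi$ be regular. With probability at least $1-M^{-10}$, every $a\in\mathcal N_\eta$ satisfies both of the following.

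1. $Y_0a=y'+y''$, with $\|y'\|_3\lesssim\sqrt{\ell_\eta}\,S^{1/3}$ and $\|y''\|_2\lesssim\ell_\eta\rho$.
2. $|\phi(Y_0a)-\mathbb E\phi(Y_0a)|\lesssim D_\eta:=\ell_\eta^3(\rho\sqrt V+\rho^3)$.

*Proof:* We split $a$ into blocks by magnitude, a standard device (see, e.g., [7]), and reveal the users one block at a time.

*Blocks.* Sort $|a_1|,\dots,|a_K|$ in decreasing order, breaking ties by index. Cut the list into blocks $B_0,\dots,B_I$ of sizes $n_i=2^i\lceil\Lambda/\kappa\rceil$, the last possibly shorter. Then $I+2\lesssim\ell_0$. For $i\le I$, put
$$\xi_i=\sum_{k\in B_i}a_kh_k,\qquad\beta_i=\|a_{B_i}\|_2.$$
Also put $\xi_{I+1}=Za$, $\beta_{I+1}=1$ and $n_{I+1}=T$. The $\xi_i$ are independent and sum to $Y_0a$. Let
$$\zeta_i=\sum_{j<i}\xi_j,\qquad s_i^2=\|\operatorname{Cov}\xi_i\|,\qquad x_i=C_1(n_i\ell_\eta+\log M).$$

We have $s_i^2\le\kappa\beta_i^2$ for $i\le I$, and hence $s_0^2n_0\le2\Lambda\beta_0^2$. For $1\le i\le I$, the entries in $B_i$ have squared modulus at most $\beta_{i-1}^2/n_{i-1}$, so $s_i^2n_i\le2\Lambda\beta_{i-1}^2$. Finally, $s_{I+1}\le\sigma$. Cauchy–Schwarz gives
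$$\sum_i\beta_i\lesssim\sqrt{\ell_\eta},\qquad\sum_is_i\sqrt{x_i}\lesssim\ell_\eta\rho.\tag{8}$$

*Counting.* For $i\le I$, the pair of random vectors $(\zeta_i,\xi_i)$ is specified by the restriction of $a$ to $B_0\cup\dots\cup B_i$. This is a grid vector with at most $n=\min(K,2n_i)$ nonzero entries. By a volume bound, the number of such vectors is at most
$$\binom Kn\big(C\sqrt{K/n}/\eta\big)^{2n}\le e^{Cn_i\ell_\eta}.$$
For $i=I+1$, use $|\mathcal N_\eta|\le(C/\eta)^{4T}$. So, for large $C_1$, we may exclude two events of probability $e^{-x_i}$ for each $i$ and each such vector, at a total cost of $M^{-10}$.

*First event.* Let $\mathcal K$ be the convex set $\{y:\|y\|_3^3\le8S,\ \|y\|_4^4\le8V\}$. By Markov's inequality, $\xi_i\in\beta_i\mathcal K$ with probability at least $1/2$. Hence $\xi_i$ is within Euclidean distance $s_i\sqrt{x_i}$ of $\beta_i\mathcal K$, except with probability $e^{-x_i}$. Together with (8), this proves part 1 and gives
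$$\|\zeta_i\|_4^2\lesssim\ell_\eta\sqrt V+\ell_\eta^2\rho^2.\tag{9}$$

*Second event.* Apply Lemma 11 to $F_t=\phi_t(\zeta_i+\cdot)$, conditionally on $\zeta_i$, using (7). Except with probability $e^{-x_i}$,
$$\sup_{t\in\mathcal T}\big|\phi_t(\zeta_i+\xi_i)-\mathbb E_{\xi_i}\phi_t(\zeta_i+\xi_i)\big|\lesssim s_i\sqrt{x_i}\big(\sqrt V+\|\zeta_i\|_4^2+s_i^2x_i\big).\tag{10}$$
Because of the supremum, this event does not depend on the later blocks.

Let $t_i\in\mathcal T$ be the variance vector of $\sum_{j>i}\xi_j$. Since $\phi$ is a sum over coordinates,
$$\mathbb E[\phi(Y_0a)\mid\xi_0,\dots,\xi_i]=\phi_{t_i}(\zeta_i+\xi_i).$$
Thus (10) bounds the increments of a martingale running from $\mathbb E\phi(Y_0a)$ to $\phi(Y_0a)$. Summing them with (8) and (9) proves part 2. ∎

### B. Proof of Theorem 2

Take $\eta=c_1\Delta/S$, with $c_1$ a small absolute constant. Once $c_1$ is fixed, (4) makes $D_\eta/\Delta$ as small as we wish. Put $\mathcal E(a)=f(Y_0a)-\mathbb Ef(Y_0a)$. We will exclude at most $4M^2$ events, each of probability at most $M^{-10}$.

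*Step 1: Global deviation.* Apply Lemma 12 to $f$, once as stated and once with $\sigma=0$. Since $\|B\|_{2\to3}\le2\max_{a\in\mathcal N_\eta}\|Ba\|_3$, we obtain
$$\|Y_0\|_{2\to3}+\|H\|_{2\to3}\lesssim S^{1/3}.\tag{11}$$
By Hölder's inequality, $f(Y_0a)$ and its expectation are $CS$-Lipschitz on the unit ball. Therefore
$$|\mathcal E(a)|\le C(D_\eta+\eta S)\le\Delta/48\qquad(\|a\|_2\le1).\tag{12}$$

*Step 2: Local deviation.* For $k\le K$, let
$$g_k^2=\sum_{j\le T,\ j\ne k}|y_j^H\psi(y_k)|^2.$$
Gaussian concentration gives $\|y_k\|_4^2\lesssim\sqrt V$. Applying (6) to the other columns, conditionally on $y_k$, then gives
$$g_k\lesssim\rho\|\psi(y_k)\|_2\lesssim\rho\sqrt V.\tag{13}$$

For each dyadic $\tau\in[M^{-1/2},1]$, define
$$\phi^{k,\tau}(y)=\tau^{-2}\big[f(y_k+\tau y)-f(y_k)-3\tau\langle\psi(y_k),y\rangle\big].$$
Its coordinate Hessians are $C\tau$-Lipschitz. By (5), its gradient is bounded entrywise by $3(2|y_k|+|y|)|y|$. It is therefore regular when $\|y_k\|_4^2\lesssim\sqrt V$.

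If $u_k=0$, then $Y_0u$ does not involve $y_k$. Lemma 12, applied conditionally on $y_k$, shows that $\phi^{k,\tau}(Y_0u)$ is within $CD_\eta$ of its conditional mean for all such $u\in\mathcal N_\eta$.

That conditional mean is $F_t(y_k)$, where $F_t=\tau^{-2}(f_{\tau^2t}-f)$ and $t\in\mathcal T$ is the variance vector of $Y_0u$. By (7), Lemma 11 applies with $F_0=0$ and $x=10\log M$. It gives
$$\sup_t|F_t(y_k)-\mathbb EF_t(y_k)|\lesssim\sqrt\nu\,(\sqrt V+\nu)\lesssim D_\eta.$$

By the gradient bound, (11) and Hölder's inequality, $\phi^{k,\tau}(Y_0u)$ and its expectation are $CS$-Lipschitz in $u$ on the unit ball. Their difference is thus at most $C(D_\eta+\eta S)\le\Delta/48$ whenever $\|u\|_2\le1$ and $u_k=0$. The linear term in $\phi^{k,\tau}(Y_0u)$ has mean zero. Setting $w=\tau u$, we get
$$\mathcal E(e_k+w)-\mathcal E(e_k)\le3g_k\|w\|_2+\tau^2\Delta/48\qquad(w_k=0,\ \|w\|_2\le\tau).\tag{14}$$

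Now fix a unit vector $a$. Let $k\le K$ maximize $|a_k|$, and put $d=d(a)=(1-|a_k|^2)^{1/2}$. Let $g(a)=g_k$ if $d^2<1/2$, and $g(a)=0$ otherwise. We claim that
$$\mathcal E(a)-\mathcal E(e_k)\le3g(a)d+\tfrac{10}{48}\Delta\,(d^2+M^{-1}).\tag{15}$$
For $d^2\ge1/2$, this follows from (12). Otherwise write $a=a_k(e_k+w)$, so that $|a_k|\|w\|_2=d$ and $\|w\|_2^2\le2d^2$. The smallest admissible $\tau\ge\|w\|_2$ has $\tau^2\le8d^2+4/M$. Also $\mathcal E(a)=|a_k|^3\mathcal E(e_k+w)$ and $1-|a_k|^3\le\frac32d^2$. Hence (15) follows from (12) and (14).

*Step 3: Non-orthogonal data.* By (11), $Y-Y_0=H(X-Q)$ has $2\to3$ norm $\lesssim\varepsilon S^{1/3}$. Let $\Gamma(a)=f(Ya)-f(Y_0a)$. Its derivative in direction $u$ is
$$3\langle\psi(Ya)-\psi(Y_0a),Yu\rangle+3\langle\psi(Y_0a),(Y-Y_0)u\rangle.$$
By (5) and Hölder's inequality, $\Gamma$ is $C\varepsilon S$-Lipschitz on the unit ball. It vanishes at zero and is invariant under a common phase. Since $a$ is within $\sqrt2\,d$ of a phase multiple of $e_k$,
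$$|\Gamma(e_j)|\lesssim\varepsilon S,\qquad|\Gamma(a)-\Gamma(e_k)|\lesssim\varepsilon Sd.\tag{16}$$

*Step 4: The expected objective.* Put $q_j=|a_j|^2$ for $1\le j\le K$, and $q_0=1-\sum_{j=1}^Kq_j$. The variance vector of $Y_0a$ is $\sum_{j=0}^Kq_jv_j=\sum_{i,j=0}^Kq_iq_j(v_i+v_j)/2$. Convexity and Definition 1 give
$$\Phi\Big(\sum_{j=0}^Kq_jv_j\Big)\le\sum_{j=0}^Kq_j\Phi(v_j)-\Delta\Big(1-\sum_{j=0}^Kq_j^2\Big).$$
Let $\bar\lambda_j=\gamma\Phi(v_j)$ for $j\ge1$, and $\bar\lambda_0=\min_{j\ge1}\bar\lambda_j$. By (2), $\gamma\Phi(v_0)\le\bar\lambda_0-2\gamma\Delta$, which absorbs the term $q_0^2$. As $\sum_{j\ge1}q_j^2\le q_k$,
$$\mathbb Ef(Y_0a)\le\sum_{j=0}^Kq_j\bar\lambda_j-\Delta d^2.\tag{17}$$

*Step 5: A bound on the whole sphere.* Let $\lambda_j=f(Ye_j)$ for $1\le j\le K$, and $\lambda_0=\min_{j\ge1}\lambda_j$. By (12) and (16), $|\lambda_j-\bar\lambda_j|\le\Delta/48+C\varepsilon S$ for all $j\ge0$. Since $\sum_{j\ne k}q_j=d^2$,
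$$\sum_jq_j\bar\lambda_j+\lambda_k-\bar\lambda_k\le\sum_jq_j\lambda_j+2d^2(\Delta/48+C\varepsilon S).$$
Add (15), (16) and (17), using $\mathcal E(e_k)+\Gamma(e_k)=\lambda_k-\bar\lambda_k$. This gives
$$\begin{aligned}f(Ya)&\le\sum_jq_j\lambda_j-\frac{3\Delta}4d^2+C(g(a)+\varepsilon S)d+\frac\Delta M\\&\le\sum_jq_j\lambda_j-\frac\Delta2d^2+C\,\frac{g(a)^2+\varepsilon^2S^2}\Delta+\frac\Delta M.\end{aligned}\tag{18}$$

*Step 6: Summing over columns.* Apply (18) to each column $\hat a_k$ of $\hat A$, and sum with weights $G_{kk}^{-3/2}$. The leading terms total
$$\sum_kG_{kk}^{-3/2}\Big(\lambda_0+\sum_{j=1}^K(\lambda_j-\lambda_0)|\hat A_{jk}|^2\Big).$$
The matrix $(|\hat A_{jk}|^2)_{j,k\le K}$ is doubly substochastic, so a doubly stochastic matrix dominates it entrywise. By Birkhoff's theorem, the total is at most $\sum_kG_{kk}^{-3/2}\lambda_{\pi(k)}$ for some permutation $\pi$. This is the objective at a feasible point, so it does not exceed the objective at $\hat A$. Hence the weighted sum of the remaining terms in (18) is nonnegative.

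Columns with $d(\hat a_k)^2<1/2$ have distinct maximizing indices, so $\sum_kg(\hat a_k)^2\le\sum_kg_k^2$. Match these columns to their indices, match the others arbitrarily, and choose the best phases. Each column then has squared distance at most $4d(\hat a_k)^2$ from its column of $Q^H$. Using $\|X-Q\|\le\varepsilon$ and $\Delta\le S$, we obtain
$$\operatorname{err}(\hat A)\lesssim\chi\Big(\frac{K^{-1}\sum_kg_k^2+\varepsilon^2S^2}{\Delta^2}+\frac1M\Big).\tag{19}$$
Finally, $\Delta^2\le S^2\le\max_k\|v_k\|_1\|v_k\|_2^2\le M\rho^2V$. Together with (13), this proves the theorem. ∎

### C. Proof of Theorem 4

Here $Y=Y_0$ and $r\le\rho$. We exclude four events, each of probability at most $M^{-9}$.

*The maximum is large.* Let $\mathcal M$ be an independent, uniformly random set of $K$ rows. Write $Y_{\mathcal M}$ and $\Sigma_{j,\mathcal M}$ for the corresponding submatrices. Then $\mathbb E\|Y_{\mathcal M}\|_F^2=K\bar\rho^2$, and Gaussian fourth moments give
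$$\mathbb E\operatorname{tr}\big[(Y_{\mathcal M}Y_{\mathcal M}^H)^2\big]=\mathbb E\operatorname{tr}\Big[\Big(\sum_j\Sigma_{j,\mathcal M}\Big)^2\Big]+\sum_j\mathbb E(\operatorname{tr}\Sigma_{j,\mathcal M})^2.$$
The first term is at most $\rho^2K\bar\rho^2$. The second is at most
$$\frac KM\sum_{j,m}(\Sigma_j)_{mm}^2+\frac{K^2}{M^2}\sum_j(\operatorname{tr}\Sigma_j)^2\le K\bar\rho^2\Big(2\rho^2+\frac KM\max_k\operatorname{tr}R_k\Big).$$
Hölder's inequality for the singular values now yields
$$\mathbb E\|Y_{\mathcal M}\|_*\ge\frac{(\mathbb E\|Y_{\mathcal M}\|_F^2)^{3/2}}{(\mathbb E\operatorname{tr}[(Y_{\mathcal M}Y_{\mathcal M}^H)^2])^{1/2}}\ge\frac{Kr}{\sqrt3}.$$

Moreover, $\|Y_{\mathcal M}\|_*=\max_A\operatorname{Re}\operatorname{tr}(Y_{\mathcal M}A)\le K^{2/3}\max_A\|YA\|_3$, with both maxima over the Stiefel manifold. The last maximum is 1-Lipschitz in $Y$. Gaussian concentration and the hypothesis on $r$ therefore give
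$$\|Y\hat A\|_3\ge K^{1/3}r/2,\qquad\max_{k\le K}\|y_k\|_3\le(\gamma S)^{1/3}+C\sqrt\nu\le r/4.\tag{20}$$

*The operator norm is small.* Let $n=\min(M,\lceil\ell_0^6\rceil)$. Apply (6) on $1/2$-nets of the unit spheres of all $n$-coordinate subspaces of $\mathbb C^M$. These nets have at most $(25M)^n$ points in total. It follows that every $n$-row submatrix of $Y$ has spectral norm $\lesssim\rho+\sqrt{n\nu}\lesssim\rho$.

For $a\in\mathcal N_{1/2}$, write $Ya=y'+y''$ as in Lemma 12. On the $n$ rows where $|y''|$ is largest, $Ya$ has norm $\lesssim\rho$. On the remaining rows, if any, its $\ell_3$ norm is at most $\|y'\|_3+n^{-1/6}\|y''\|_2\lesssim\rho$. Hence $\|Y\|_{2\to3}\lesssim\rho$.

For any $\Xi$, the columns of $E=\hat A\Xi-X^H$ have norm at most 2. By (20),
$$Kr^3/64\le\|YE\|_3^3\le2\|Y\|_{2\to3}^3\|E\|_F^2\lesssim\rho^3\|E\|_F^2.\qquad∎$$

### D. Proof of Proposition 5

Assume $\sigma>0$ and let $n=T-K\ge K$. Consider $K\times n$ matrices $U$ with orthonormal rows. A 1-Lipschitz function of an $n\times n$ Haar unitary matrix exceeds its mean by $x$ with probability at most $e^{-nx^2/12}$ [16]. Applied to $K^{-1/2}\operatorname{Re}\operatorname{tr}(UU_0^H)$, this shows that a Frobenius ball of radius $\sqrt K$ about any such $U_0$ has measure at most $e^{-Kn/48}$.

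A maximal $\sqrt K$-separated set $\mathcal U$ containing $\pm U_0$ and $\pm iU_0$ thus has at least $\max(4,e^{Kn/48})$ elements. For $t^2\le1/2$, put $X_U=[\sqrt{1-t^2}\,I_K,\ tU]$. For distinct $U,U'\in\mathcal U$ and every $\Xi$,
$$\|X_U^H\Xi-X_{U'}^H\|_F^2\ge t^2\big(\|\Xi-I\|_F^2+\|U^H\Xi-U'^H\|_F^2\big)\ge t^2K/2.$$
The Kullback–Leibler divergence between the corresponding laws of $(Y,H)$ is
$$\sigma^{-2}\,\mathbb E\|H(X_U-X_{U'})\|_F^2\le4KPt^2/\sigma^2.$$
With $t^2=\min(1/2,c\sigma^2T/P)$, this is at most $\frac14\log|\mathcal U|$. By Fano's inequality, for some $U$ we have $\operatorname{err}(\tilde A)\ge t^2/8$ with probability at least $1/4$. ∎

### E. Proof of Corollary 6

By (2), $\Delta\asymp S\asymp M$. Also $V\lesssim M$. Since $\|p_k\|_2^2/b\le\operatorname{tr}R_k\le bM$, we have $\operatorname{tr}R_k\asymp M$ and $\Lambda\asymp K$. Consequently,
$$\ell\asymp\ell_0\asymp1,\qquad\bar\rho^2\asymp N,\qquad\rho^2\asymp N+\log M.$$
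If $M\ge CN^{3/2}$, then (4) holds and Theorem 2 gives part 1. If $M\le cN^{3/2}$, then $r\asymp\rho\asymp\sqrt N$, whereas $S^{1/3}+\sqrt\nu\lesssim M^{1/3}$. Theorem 4 gives part 2. ∎

### F. Proof of Theorem 8

For a row vector $y$ and a feasible $A$, let $\delta_A(y)=(\|y\|_2^2-\|yA\|_\infty^2)^{1/2}$. This is the distance from $y$ to the union of the complex lines spanned by the rows of $A^H$. Put $D_A(y)=\|y\|_2\,\delta_A(y)^2$.

From $\|yA\|_\infty^3\le\|yA\|_3^3\le\|y\|_2^2\|yA\|_\infty$, we get
$$\tfrac12D_A(y)\le\|y\|_2^3-\|yA\|_3^3\le\tfrac32D_A(y).\tag{21}$$
Optimality of $\hat A$ therefore implies
$$\sum_mD_{\hat A}(Y_{m,:})\le3\sum_mD_{Q^H}(Y_{m,:}).\tag{22}$$

Let $n=\|y-y'\|_2$. The function $\delta_A$ is 1-Lipschitz, and $\delta_A(y')\le\|y'\|_2$. Treating the cases $n\le\|y'\|_2$ and $n>\|y'\|_2$ separately gives
$$D_A(y)\lesssim D_A(y')+\|y'\|_2n^2+n^3.\tag{23}$$

Let $k(m)$ be the strongest user in beam $m$, and put $y'_m=H_{m,k(m)}Q_{k(m),:}$. Then $D_{Q^H}(y'_m)=0$, and
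$$n_m:=\|Y_{m,:}-y'_m\|_2\le\sqrt{J_m}+\varepsilon\|H_{m,:}\|_2+\|Z_{m,:}\|_2.$$
Using (23) on both sides of (22), we obtain
$$\sum_mD_{\hat A}(y'_m)\lesssim\sum_m\big(\|H_{m,:}\|_2n_m^2+n_m^3\big)\lesssim\Omega.$$

Put $d_k=\delta_{\hat A}(Q_{k,:})\le1$. Then $D_{\hat A}(y'_m)=|H_{m,k(m)}|^3d_{k(m)}^2$, while $\sum_{k\ne k(m)}|H_{mk}|^3\le\|H_{m,:}\|_2J_m$. Hence $\sum_k\|h_k\|_3^3d_k^2\lesssim\Omega$.

Users with $d_k^2<1/2$ have distinct nearest lines, because the columns of $Q\hat A$ have norm at most one. Matching as in Appendix B gives $\|\hat X_{k,:}-X_{k,:}\|_2\le2d_k+\varepsilon$ for all $k$. Since $\varepsilon^2\|H\|_3^3\le\Omega$, the result follows. ∎

### G. Proof of Theorem 9

Constants may depend on $b$. Put $\mu=KL/M$ and $x=\log M$. The SNR assumption gives $\sigma^2T\lesssim\mu$ and $\sigma^2\lesssim L/M$.

Each $|s_m(\omega)|$ is a product of two shifted Dirichlet kernels of the form $|\sin\pi nt|/(n|\sin\pi t|)$. Such a kernel is at most $\min(1,1/(2n|t|))$ for $|t|\le1/2$, and at least $2/\pi$ for $|t|\le1/(2n)$. Also $\int ss^H\,d\omega=I/M$. Therefore
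$$\|s\|_2=1,\quad\|s\|_\infty\ge4/\pi^2,\quad\mathbb Ess^H\preceq(b/M)I,\quad\mathbb E|s_m|^{3/2}\lesssim1/M.\tag{24}$$

Given the frequencies, $R_k=\sum_ls(\omega_{lk})s(\omega_{lk})^H$. By (24) and superadditivity,
$$\|p_k\|_1=L,\qquad\Phi(p_k)\gtrsim L,\qquad\|p_k\|_2^2\gtrsim L.\tag{25}$$
We also have
$$\mathbb E|H_{mk}|^q\lesssim L/M\qquad(3/2\le q\le4).\tag{26}$$
For $q=3/2$, use $p_{mk}^{3/4}\le\sum_l|s_m(\omega_{lk})|^{3/2}$. For $q=4$, use $\mathbb Ep_{mk}^2\le\mathbb Ep_{mk}+(\mathbb Ep_{mk})^2$. The other cases follow by interpolation.

*Part 1.* Here $\mu\le1$. For a row $h=H_{m,:}$, inequality (21) with $A=I_K$ gives
$$\tfrac12\|h\|_2J_m\le\|h\|_2^3-\|h\|_3^3\le\|h\|_{3/2}^3-\|h\|_3^3=\sum_{j\ne k}|H_{mj}H_{mk}|^{3/2}.$$
By (26), the last sum has mean $\lesssim\mu^2$. It follows that $\mathbb E\|h\|_2^2+\mathbb E\|h\|_2^3\lesssim\mu$. Each term in the $m$th summand of $\Omega$ that contains noise has mean $\lesssim\mu^{3/2}$. Thus $\mathbb E\Omega\lesssim KLu$, where $u=\sqrt\mu+\varepsilon^2$.

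It remains to control deep fades. Given the frequencies, $W=\sum_mp_{mk}^{1/2}|H_{mk}|^2/\Phi(p_k)$ is a convex combination of independent unit exponential variables. Hence
$$\Pr[W\le t]\le e\,\mathbb Ee^{-W/t}\le e/(1+1/t)\le et.$$
Hölder's inequality gives $\|h_k\|_3^3\ge W^{3/2}\Phi(p_k)$. By (25), $\|h_k\|_3^3\gtrsim t^{3/2}L$ except with probability $et$. Every squared row error is at most 6, so Theorem 8 yields $\mathbb E\operatorname{err}(\hat A)\lesssim t+ut^{-3/2}$. Take $t=u^{2/5}$.

*Covariance estimates.* We use the matrix Chernoff bound [17]. Suppose independent $M\times M$ positive semidefinite matrices have norm at most 1, and their expected sum has norm at most $m$. Then their sum has norm at least $t$ with probability at most $M2^{-t}$, for $t\ge2em$.

By (24), except with probability $M^{-3}$, we have $\kappa\lesssim x$ and $\Lambda\lesssim\mu+x$. On this event,
$$\nu\lesssim x^2,\quad\rho^2\lesssim\mu+x^2,\quad S\lesssim L\sqrt x,\quad V\lesssim Lx+x^4,\quad\ell_0\lesssim x.\tag{27}$$

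*Part 2.* Fix distinct users $j$ and $k$, and condition on a profile $p_j$ with $\|p_j\|_\infty\lesssim x$. Then $p_j^\top p_k$ is a sum of $L$ independent variables in $[0,Cx]$, with total mean $\lesssim L^2/M$. The scalar Chernoff bound gives $p_j^\top p_k\lesssim L^2/M+x^2$ for all pairs, outside a further event of probability $M^{-3}$.

Since $Cx^{10}\le L\le cM$, (25) now gives $\|p_j-p_k\|_2^2\gtrsim L$, also for $j=0$. By (2), $\Delta\gtrsim L/\sqrt x$, and so $\ell\lesssim x$. Condition (4) thus holds if
$$\mu+x^2\le c\min\big(Lx^{-8},\ L^{2/3}x^{-7/3}\big),$$
which follows from the hypotheses of part 2.

Averaging over the frequencies as well, independence of the users, (24) and (26) give
$$\mathbb Eg_k^2\le(b\mu+\sigma^2T)\,\mathbb E\|y_k\|_4^4\lesssim\mu L.$$
Take expectations in (19). The excluded events contribute $O(M^{-2})$, so
$$\mathbb E\operatorname{err}(\hat A)\lesssim x\mu/L+\varepsilon^2x^2+1/M.$$
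As $\mu/L=K/M$, this proves part 2.

*Part 3.* The hypothesis says that $\mu\ge c^{-1}L^{2/3}x^8$. By (25) and (27), $r\asymp\rho\asymp\sqrt\mu$, while $\ell_0^3(S^{1/3}+\sqrt\nu)\lesssim L^{1/3}x^4$. For small $c$, Theorem 4 applies conditionally on the frequencies. ∎
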